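\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\let\eps=\varepsilon
\let\g=\gamma
\let\s=\sigma
\let\om=\omega
\let\kap=\varkappa
\let\ls=\leqslant
\let\gs=\geqslant
\def\pr{\mathbf{P}}
\def\E{\mathbf{E}}
\def\G{\mathcal{G}}
\def\op{\mathrm{op}}
\def\HS{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Quadratic variations and L\'evy area of Gaussian processes with the Orey index: exact conditions on the incremental variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose that the incremental variance of a Gaussian process is $\kap^2|t-s|^{2\g}$ up to a relative error of order $\om$, and that nothing else is known about its covariance. We find the exact conditions on $\om$ for two basic limit theorems. Gladyshev's strong law for second order quadratic variations holds for all such processes if and only if $\om(u)=o((\ln\ln\frac1u)^{-1-2\g})$. For $1/4<\g\ls1/2$, the polygonal approximations of all such processes with independent coordinates converge as rough paths if and only if $\om$ passes an explicit integral test. For a remainder $O(|t-s|^2)$ the critical index is $\g=3/8$.
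\end{abstract}

\section{Introduction}

Let $X$ be a centered Gaussian process on $[0,1]$. Write $X_{s,t}=X(t)-X(s)$ and $\s_X^2(s,t)=\E X_{s,t}^2$. Kubilius \cite{kk} and Kubilius and Melichov \cite{km} study the processes which, for some $\g\in(0,1)$ and $\kap>0$, satisfy

(C1)\quad $\s_X(0,\delta)\asymp\delta^\g$ as $\delta\downarrow0$;

(C2)\quad for every continuous $\varphi\gs0$ with $\varphi(\delta)\to0$ and $\varphi(\delta)/\delta\to\infty$,
\[
\sup_{\varphi(\delta)\ls t\ls1-\delta}\ \sup_{0<h\ls\delta}\Big|\frac{\s_X(t,t+h)}{\kap h^\g}-1\Big|\longrightarrow0\qquad\mbox{as }\delta\downarrow0.
\]
Such a process has the extended Orey index $\g$. Examples are fractional Brownian motion (fBm), sub-fractional and bifractional Brownian motions, and the fractional Ornstein--Uhlenbeck process. We sort these processes by the speed of convergence in (C2).

\begin{dfn}
A modulus is a continuous non-decreasing function $\om\colon(0,1]\to(0,1]$ with $\om(0+)=0$ and $\om(1)=1$. A centered Gaussian process belongs to $\G(\g,\om)$ if, for some $\kap>0$ and $L<\infty$,
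\begin{equation}\label{class}
\big|\s_X^2(s,t)-\kap^2(t-s)^{2\g}\big|\ls L\,(t-s)^{2\g}\,\om\Big(\frac{t-s}{t}\Big),\qquad0\ls s<t\ls1.
\end{equation}
It belongs to the smaller class $\G_0(\g,\om)$ if this holds with $\om(t-s)$ as the last factor. We always take a continuous version.
\end{dfn}

Every process satisfying (C1) and (C2) lies in some $\G(\g,\om)$. Indeed, if $(t_n-s_n)/t_n\to0$, then $\varphi(t_n-s_n)\ls s_n$ along a subsequence for some admissible $\varphi$. So the relative error tends to zero with $(t-s)/t$. It is bounded elsewhere because $\s_X(s,t)\ls\s_X(0,s)+\s_X(0,t)\ls Ct^\g$.

Although (C1) and (C2) concern only variances of increments, the known limit theorems also assume something about their correlations. Almost sure convergence of quadratic variations has been proved under bounds on derivatives of the covariance (see \cite{bax}, \cite{glad}, \cite{kg}, \cite{il}, \cite{nor}), under concavity of $\s_X^2$ \cite{mr}, and under bounds on norms of the covariance matrix of the increments (\cite{kk}, \cite{vii}). The confidence intervals of \cite{km} need a bound of the last kind, which is verified there separately for each process. Lang and Roueff \cite{lr} allow a remainder which is merely bounded, for processes with stationary increments, and obtain optimal estimators when it has additional regularity.

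One motive for the Orey index in \cite{kk} is the study of differential equations driven by $X$. For $\g>1/2$ these can be solved by Young integration. For $\g\ls1/2$ one needs the L\'evy area and a rough path in the sense of Lyons \cite{ly}. Coutin and Qian \cite{cq} showed that the dyadic polygonal approximations of fBm produce one exactly when $\g>1/4$. The general Gaussian criteria require a decorrelation inequality \cite{cq}, finite two-dimensional $\rho$-variation of the covariance with $\rho<2$ \cite[Chapter 15]{fv}, conditions on its mixed derivative \cite{fggr}, or regularity of the Cameron--Martin space \cite{gk}.

The aim of this article is to remove all such assumptions and to find exactly what is then required of $\om$. Theorem \ref{thmQ} states that the strong law for quadratic variations holds throughout $\G(\g,\om)$ if and only if
\begin{equation}\tag{Q}
\om(u)\Big(\ln\ln\frac1u\Big)^{1+2\g}\longrightarrow0\qquad\mbox{as }u\downarrow0.
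\end{equation}
The same condition is equivalent to strong consistency of the usual estimator of the Orey index. For $1/4<\g\ls1/2$, Theorem \ref{thmA} states that polygonal approximations converge as rough paths throughout $\G(\g,\om)$ if and only if
\begin{equation}\tag{A}
\int_0^1\om(u)^{\frac{2(4\g-1)}{4\g+1}}\,W(u)\,\frac{du}{u}<\infty,\qquad
W(u)=\begin{cases}u^{4\g-2}&\mbox{if }\g<1/2,\\ \ln(e/u)&\mbox{if }\g=1/2.\end{cases}
\end{equation}
For the remaining $\g$ the answer does not depend on $\om$, by the facts recalled above.

Section 2 collects Gaussian inequalities and a way of perturbing fBm which gives the counterexamples. Quadratic variations are treated in Section 3 and the L\'evy area in Section 4. Section 5 contains applications.

\section{Auxiliary results}

Unless stated otherwise, the positive constants $c,C$ depend only on $\g,\om,\kap,L$ and the dimension of the process. The norm in $L^2(\pr)$ is $\|\cdot\|$. On Gaussian polynomials of bounded degree all $L^p$ norms, $1\ls p<\infty$, are equivalent. We shall often use the identity
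\begin{equation}\label{cov}
2\,\E X_{s,t}X_{u,v}=\s_X^2(s,v)+\s_X^2(t,u)-\s_X^2(s,u)-\s_X^2(t,v).
\end{equation}

For $y$ in a Gaussian Hilbert space, $y\otimes y$ is the operator $z\mapsto(\E yz)y$. The operator $\sum y_i\otimes y_i$ has the same non-zero eigenvalues as the covariance matrix of $(y_i)$. For a finite sum $Q=\sum c_i\,y_i\otimes y_i$, the variable $Z(Q)=\sum c_i(y_i^2-\E y_i^2)$ depends only on $Q$, and does so linearly. We recall three inequalities.

\begin{thm}\label{known}
{\rm(a) (\cite{hw})} With an absolute constant $c$, for all $z>0$,
\[
\pr(|Z(Q)|\gs z)\ls2\exp\big\{-c\min\big(z^2/\|Q\|_\HS^2,\ z/\|Q\|_\op\big)\big\}.
\]
{\rm(b) (\cite{sid})} A centered Gaussian vector $(y_i)$ satisfies $\pr(|y_i|\ls z_i\mbox{ for all }i)\gs\prod_i\pr(|y_i|\ls z_i)$.

\noindent{\rm(c) (\cite{cw})} A non-zero polynomial $F$ of degree two in Gaussian variables satisfies $\pr(|F|\ls\theta\|F\|)\ls C\theta^{1/2}$ with an absolute constant $C$.
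\end{thm}

Let $\phi$ and $\psi$ be the continuous functions which vanish outside $(0,1)$, are affine between multiples of $1/4$, and take at $1/4,1/2,3/4$ the values $(1,0,-1)$ and $(1,-2,1)$ respectively. Then
\begin{equation}\label{bumps}
\int\phi\,dt=\int\psi\,dt=0,\qquad\int\phi\,d\psi=-2.
\end{equation}
A \emph{cell of level} $j\gs0$ is an interval $\nu=[ih,(i+1)h]\subset[0,1]$ with $h=4^{-j}$ and $i$ an integer. Put $\phi_\nu(t)=h^\g\phi(t/h-i)$ and $\psi_\nu(t)=h^\g\psi(t/h-i)$. The next lemma extracts from fBm a series in these functions with independent coefficients, and replaces the coefficients by dependent ones.

\begin{lem}\label{surgery}
There exist $\eps>0$ and a centered Gaussian process $B'$ with the following property. Let $(\xi_\nu,\zeta_\nu)$ be a jointly Gaussian family, independent of $B'$, in which each pair is standard normal in $\mathbb R^2$. Then the process
\[
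X=B'+\eps\sum_\nu(\xi_\nu\phi_\nu+\zeta_\nu\psi_\nu)
\]
satisfies $X(0)=0$ and
\begin{equation}\label{error}
\s_X^2(s,t)-|t-s|^{2\g}=\eps^2\sum_{\nu\ne\nu'}\E\,\eta_\nu\eta_{\nu'},
\end{equation}
where $\eta_\nu$ is the increment of $\xi_\nu\phi_\nu+\zeta_\nu\psi_\nu$ between $s$ and $t$. On each level at most two cells have $\eta_\nu\ne0$, and each of them contains $s$ or $t$.
\end{lem}

\begin{proof}
Write $|f|_r^2=\int|\lambda|^{2r}|\widehat f(\lambda)|^2d\lambda$. Let $f=\sum_jf_j$ be a finite linear combination of the functions $\phi_\nu,\psi_\nu$, where $f_j$ is the part of level $j$ and $x_j$ is the Euclidean norm of its coefficients. With $h=4^{-j}$ we have
\[
\widehat f_j(\lambda)=h^{1+\g}\big(\widehat\phi(h\lambda)p_1(h\lambda)+\widehat\psi(h\lambda)p_2(h\lambda)\big),
\]
where $p_1,p_2$ are the trigonometric polynomials with these coefficients. Since $\widehat\phi$ and $\widehat\psi$ are $O((1+|\lambda|)^{-2})$, Parseval's identity gives $|f_j|_r\ls C_rh^{\g+1/2-r}x_j$ for $0\ls r<3/2$. Take $r=\g+1/2$ and $\theta=(1-\g)/2$. Then
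\[
|f|_r^2\ls2\sum_{j\ls l}|f_j|_{r+\theta}|f_l|_{r-\theta}\ls C\sum_{j\ls l}4^{-\theta(l-j)}x_jx_l\ls C\sum_jx_j^2.
\]

Let $B$ be fBm of index $\g$, and let $\mu(f)=\sum c_if(t_i)$ be a finite sum. The spectral density of $B$ is a multiple of $|\lambda|^{-2r}$, and $f(0)=0$. Hence Fourier inversion and the Cauchy--Schwarz inequality give $|\mu(f)|\ls C|f|_r\|\mu(B)\|$. By duality,
\[
\sum_\nu\big(\mu(\phi_\nu)^2+\mu(\psi_\nu)^2\big)\ls C\|\mu(B)\|^2.
\]
So $\E B(s)B(t)-\eps^2\sum_\nu(\phi_\nu(s)\phi_\nu(t)+\psi_\nu(s)\psi_\nu(t))$ is a covariance for small $\eps$. Let $B'$ have this covariance. The series for $X(t)$ converges absolutely in $L^2$, and expanding the square gives (\ref{error}).
\end{proof}

\section{Quadratic variations}

Let $\g\in(0,1)$ and $X\in\G(\g,\om)$. Set
\[
y_{i,n}=X\Big(\frac{i+1}n\Big)-2X\Big(\frac in\Big)+X\Big(\frac{i-1}n\Big),\qquad
V_n=V_n(X)=n^{2\g-1}\sum_{i=1}^{n-1}y_{i,n}^2,
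\]
and $v=\kap^2(4-4^\g)$. The usual estimator of the Orey index is
\[
\widehat\g_n=\frac12-\frac1{2\ln2}\ln\frac{\sum_iy_{i,2n}^2}{\sum_iy_{i,n}^2}=\g-\frac1{2\ln2}\ln\frac{V_{2n}}{V_n}.
\]
We have $V_n-\E V_n=Z(Q_n)$, where $Q_n=n^{2\g-1}\sum_iy_{i,n}\otimes y_{i,n}$. Since $\tr Q_n\ls C$, we have $\|Q_n\|_\HS^2\ls C\|Q_n\|_\op$. So Theorem \ref{known}(a) gives
\begin{equation}\label{tail}
\pr(|Z(Q_n)|\gs z)\ls2\exp\{-cz^2/\|Q_n\|_\op\},\qquad0<z\ls1.
\end{equation}

\begin{lem}\label{opnorm}
We have $\E V_n\to v$ and $\|Q_n\|_\op\to0$, so that $V_n\to v$ in probability. If {\rm(Q)} holds, then $\|Q_n\|_\op=o(1/\ln\ln n)$.
\end{lem}

\begin{proof}
Let $K$ be an integer with $1\ls K\ls n^{1/4}-1$. The indices $i\ls\sqrt n+1$ contribute $O(n^{-1/2})$ to the trace of $Q_n$. Divide the others into at most $2n/K$ blocks of at most $K$ consecutive indices. By (\ref{class}) and (\ref{cov}), the covariances within a block differ from those for $\kap B$ by at most $C(K/n)^{2\g}\om(n^{-1/4})$. The case $K=1$ shows that $\E V_n\to v$.

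The correlations of the second differences of fBm are summable (see \cite{bc}). So the covariance matrix of a block has norm at most $Cn^{-2\g}(1+K^{1+2\g}\om(n^{-1/4}))$. Adding the blocks, we get
\[
\|Q_n\|_\op\ls C\big(K^{-1}+K^{2\g}\om(n^{-1/4})\big).
\]
Take $K=M$ in general and $K=\lceil M\ln\ln n\rceil$ under (Q), where $M$ is an arbitrarily large integer.
\end{proof}

The classical argument (see \cite{kg}) sums (\ref{tail}) over $n$ and needs $\|Q_n\|_\op=o(1/\ln n)$. The iterated logarithm comes from the fact that only a few of the operators $Q_n$, $N\ls n<2N$, are really different. The use of Bessel's inequality for Riemann sums is an old device (cf.\ \cite{ms}).

\begin{lem}\label{entropy}
For all $N\gs2$ and $0<\delta\ls1$, the set $\{Q_n\colon N\ls n<2N\}$ has a $\delta$-net in the Hilbert--Schmidt norm with at most $C\delta^{-2-3/\g}$ elements.
\end{lem}

\begin{proof}
It suffices to cover the set by that many balls of radius $C\delta$. We may assume $\delta\gs1/N$, since otherwise the set has at most $1/\delta$ elements. Extend $X$ to $\mathbb R$ by its values at $0$ and $1$. For $h\in[\frac1{2N},\frac1N]$ put
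\[
M_h(t)=h^{-2\g}\,y\otimes y,\qquad y=X(t+h)-2X(t)+X(t-h).
\]
The bound $\s_X(s,t)\ls C|t-s|^\g$ gives
\[
\|M_h(t)\|_\HS\ls C,\qquad\|M_h(t)-M_{h'}(t')\|_\HS\ls C\big(N|t-t'|+N|h-h'|\big)^\g.
\]
Let $\rho=\delta^{1/\g}/2$. Let $w$ be the $1$-periodic function equal to $\rho^{-2}(\rho-|t-\rho|)_+$ on $[0,1]$. Its Fourier coefficients satisfy $\widehat w(0)=1$ and $\sum_m|\widehat w(m)|=1/\rho$. If $|h-1/n|\ls\rho/N$, then
\[
\Big\|Q_n-\int_0^1M_h(t)w(nt)\,dt\Big\|_\HS\ls C(\delta+1/N)\ls C\delta.
\]
For fixed $h$, the inequalities of Minkowski and Bessel give
\[
\bigg(\sum_n\Big\|\int_0^1M_h(t)(w(nt)-1)\,dt\Big\|_\HS^2\bigg)^{1/2}
\ls\sum_{m\ne0}|\widehat w(m)|\Big(\sum_n\|\widehat M_h(-mn)\|_\HS^2\Big)^{1/2}\ls\frac C\rho.
\]
Thus all $Q_n$ with $|h-1/n|\ls\rho/N$, apart from at most $C(\rho\delta)^{-2}$ of them, lie within $C\delta$ of the single operator $\int_0^1M_h\,dt$. At most $C/\rho$ values of $h$ are needed to reach every $n$.
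\end{proof}

\begin{thm}\label{thmQ}
Let $\g\in(0,1)$ and let $\om$ be a modulus.

{\rm(a)} If {\rm(Q)} holds, then $V_n\to\kap^2(4-4^\g)$ and $\widehat\g_n\to\g$ almost surely for every $X\in\G(\g,\om)$.

{\rm(b)} If {\rm(Q)} fails, then there is $X\in\G_0(\g,\om)$ for which, almost surely,
\[
\limsup_nV_n>\kap^2(4-4^\g)\qquad\mbox{and}\qquad\liminf_n\widehat\g_n<\g.
\]
\end{thm}

\begin{proof}
(a) Fix $z\in(0,1]$ and put $p=2+3/\g$. For large $j$ let $\delta_r=2^{-r}(\ln j)^{-2}$, $r\gs0$. Let $\mathcal N_r$ be the $\delta_r$-net of Lemma \ref{entropy} for $N=2^j$. By (\ref{tail}) and Lemma \ref{opnorm},
\[
\pr\Big(\max_{Q\in\mathcal N_0}|Z(Q)|\gs z\Big)\ls C(\ln j)^{2p}j^{-2}
\]
for large $j$. Link each $Q\in\mathcal N_{r+1}$ to some $Q'\in\mathcal N_r$ within distance $\delta_r$. By Theorem \ref{known}(a), the probability that $|Z(Q-Q')|\gs2^{-r/2}z$ for some $r$ and some link is at most
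\[
C(\ln j)^{2p}\sum_{r\gs0}2^{rp}\exp\{-cz2^{r/2}(\ln j)^2\}.
\]
Both bounds are summable in $j$. Outside these two events, $|Z(Q_n)|\ls5z$ for all $2^j\ls n<2^{j+1}$. The Borel--Cantelli lemma proves (a).

(b) Since (Q) fails and $\om$ is monotone, there are arbitrarily large integers $J$ such that
\[
\om(4^{-j})\gs ck^{-1-2\g}\quad\mbox{for }J<j\ls2J,\qquad\mbox{where }k=\lceil\ln J\rceil.
\]
Choose a sequence of such $J$ and call the levels $J<j\ls2J$ \emph{active}. Let the sequence be so sparse that these ranges are disjoint and that $k4^{-j}$ decreases at least by the factor $4$ from one active level to the next.

On an active level $j$ divide the cells into blocks of $k$ consecutive cells, and mark every second complete block. Start from independent standard normal variables $\xi'_\nu,\zeta_\nu,Z_j$. On a marked block put
\[
\xi_\nu=\xi'_\nu-\overline{\xi'}+k^{-1/2}Z_j,
\]
where $\overline{\xi'}$ is the mean over that block. For all other cells put $\xi_\nu=\xi'_\nu$. All coefficients are standard normal. Two of them are uncorrelated unless they are $\xi$'s from different marked blocks of one level, and then their correlation is $1/k$. Such blocks are at least $k4^{-j}$ apart. So the process of Lemma \ref{surgery} satisfies, with $u=t-s$,
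\[
|\s_X^2(s,t)-u^{2\g}|\ls C\sum_{j\ \mathrm{active},\ k4^{-j}\ls u}(k4^{-j})^{2\g}\,k^{-1-2\g}\ls Cu^{2\g}\om(u).
\]
Thus $X\in\G_0(\g,\om)$ with $\kap=1$.

Fix an active $j$ and let $n=4^{j+1}$. Write $X=X'+Z_jf$, where $f=\eps k^{-1/2}\sum\phi_\nu$ and the sum runs over the marked cells of level $j$. The variable $Z_j$ is independent of $(X',(Z_i)_{i\ne j})$. The function $f$ vanishes at the multiples of $2/n$, and $c/k\ls V_n(f)\ls C/k$. Let $V_n(\cdot,\cdot)$ be the bilinear form of $V_n$. For a small fixed $\theta>0$ consider the events $E_j=\{Z_j^2\gs k/2\}$ and
\[
F_j=\big\{|V_n(X')-v|\ls\theta,\ \ |V_{n/2}(X')-v|\ls\theta,\ \ |V_n(X',f)|\ls\theta V_n(f)^{1/2}\big\}.
\]
We have $V_n(Z_jf)\to0$ in probability, and
\[
\E V_n(X',f)^2\ls\E V_n(X,f)^2\ls\|Q_n\|_\op V_n(f).
\]
So Lemma \ref{opnorm} shows that $q_J:=\max_{J<j\ls2J}\pr(F_j^c)\to0$. On $E_j$ we have $Z_j^2V_n(f)\gs c_1$ for a constant $c_1>0$. If $\theta$ is small enough, then on $E_j\cap F_j$
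\begin{equation}\label{jump}
V_n(X)\gs v+c_1/2,\qquad V_{n/2}(X)\ls v+c_1/4.
\end{equation}

The events $E_j$, $J<j\ls2J$, are independent. Their common probability $p_J$ is at least $ck^{-1/2}e^{-k/4}$, so $Jp_J\to\infty$. Hence one of them occurs with probability tending to one. The probability that $F_j$ fails at the first such $j$ is at most
\[
\sum_{i\gs0}p_J\min\big(q_J,(1-p_J)^i\big)\ls\sum_{i\gs0}p_J\,q_J^{1/2}(1-p_J)^{i/2}\ls2q_J^{1/2}.
\]
Consequently (\ref{jump}) holds for infinitely many $n$, almost surely.
\end{proof}

\section{L\'evy area}

In this section $1/4<\g\ls1/2$. Let $X$ be an $\mathbb R^d$-valued process, and let $\pi$ be a partition of $[s,t]$ with mesh $|\pi|$. Denote by $X^\pi$ the polygon which interpolates $X$ on $\pi$, and by
\[
S^m(\pi)=\int_{s<u_1<\dots<u_m<t}dX^\pi(u_1)\otimes\dots\otimes dX^\pi(u_m),\qquad m=1,2,3,
\]
its iterated integrals. The antisymmetric part of $S^2$ is the L\'evy area. By Chen's identity, $S=(1,S^1,S^2,S^3)$ is multiplicative under concatenation of paths, in the tensor algebra truncated after degree three. A segment with increment $U$ has $S=\exp U$.

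The map $b\mapsto b\,\om(b)^{2/(1+4\g)}$ is an increasing bijection of $(0,1]$. Denote its inverse by $b(h)$ and put $k(h)=b(h)/h$. Then $k\gs1$ is non-increasing, and
\begin{equation}\label{k}
\om(b(h))=k(h)^{-2\g-1/2}.
\end{equation}
Roughly speaking, $k(h)$ is the number of consecutive increments of length $h$ which the condition on $\s_X$ forces to be nearly orthogonal. For $h_j=2^{-j}$ or $h_j=4^{-j}$ set
\[
b_j=b(h_j),\qquad k_j=k(h_j),\qquad\tau_j=h_j^{2\g-1},\qquad R_i=\sum_{i\ls j\ls l}\frac{\tau_j\tau_l}{k_l}.
\]

\begin{lem}\label{test}
For either choice of $(h_j)$, condition {\rm(A)} is equivalent to $R_0<\infty$.
\end{lem}

\begin{proof}
We have $\tau_l\sum_{j\ls l}\tau_j\asymp W(h_l)$, and $k(h)\ls k(h')\ls k(h)h/h'$ for $h'\ls h$. Hence $R_0\asymp\int_0^1W(h)b(h)^{-1}dh$. Put $x(u)=\om(u)^{2/(1+4\g)}$. Since $b(h)^{-1}=1+\int_{b(h)}^1u^{-2}du$, Fubini's theorem shows that $R_0$ is finite exactly when
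\[
\int_0^1u^{-2}\int_0^{ux(u)}W(h)\,dh\,du<\infty.
\]
For $\g<1/2$ this is (A). For $\g=1/2$ the integral equals $\int_0^1x\,(\ln(e^2/u)+\ln(1/x))\,du/u$, and it remains to note that $x\ln(1/x)\ls x\ln(1/u)+\sqrt u$.
\end{proof}

\subsection{Upper bound}

Here $h_j=2^{-j}$. For a partition $\pi$ of $[s,t]$, let $\pi_j$ be obtained by adding all multiples of $h_j$ which lie in $[s,t]$.

\begin{prop}\label{upper}
Assume {\rm(A)}, and let $X$ have independent coordinates in $\G_0(\g,\om)$. Let $\ell=t-s$ and $|\pi|\ls h_i\ls2\ell$, where $i\gs0$. Then for all $J\gs i$
\[
\|S^m(\pi_J)-S^m(\pi)\|\ls C\ell^{(m-2)\g}\,\Theta,\quad m=2,3,\qquad\mbox{where }\ \Theta^2=\ell h_i^{4\g-1}+\ell^2R_i\ls C\ell^{4\g}.
\]
\end{prop}

\begin{proof}
\emph{Step 1: inserting points.} Pass from $\pi$ to $\pi_i$, then to $\pi_{i+1}$, and so on. At stage $j$ each new point $x$ is a multiple of $h_j$. It is the only new point in an interval $[x^-,x^+]$ of the preceding partition, and this interval has length at most $2h_j$. There are at most $3\ell/h_j$ new points.

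Put $U_x=X_{x^-,x}$ and $U_x'=X_{x,x^+}$. The tensor $\exp U_x\exp U'_x-\exp(U_x+U'_x)$ vanishes in degrees $0$ and $1$. In degree $2$ it equals $D_x=\frac12(U_x\otimes U'_x-U'_x\otimes U_x)$, and in degree $3$ it is a cubic form $T_x$ in $U_x,U'_x$. By Chen's identity, stage $j$ changes $S^2$ and $S^3$ by
\begin{equation}\label{chen}
\sum_xD_x\qquad\mbox{and}\qquad\sum_x\big(T_x+X_{s,x^-}\otimes D_x+D_x\otimes X_{x^+,t}\big).
\end{equation}
Call the coordinates of $U_x$ and $U'_x$ the \emph{short increments} at $x$. Let $\Gamma_j=\sum y\otimes y$, the sum being over all short increments of stage $j$. Then
\[
\tr\Gamma_j\ls C\ell\tau_j,\qquad\tr(\Gamma_j\Gamma_l)=\sum_{y\ \mathrm{of\ stage}\ j}\ \sum_{y'\ \mathrm{of\ stage}\ l}(\E yy')^2.
\]

\emph{Step 2: one stage.} Put $K_j=\min(k_j,2\ell/h_j)$. This sequence is non-decreasing and at least $1$. Let $1\ls K\ls K_j$ and $h=h_j$. Divide the new points into at most $C\ell/(Kh)$ blocks as follows. If $K<8$, each block is a single point. If $K\gs8$, group the points by consecutive intervals of length $Kh/2$. Then the intervals $[x^-,x^+]$ of one block lie in an interval of length $Kh\ls b_j$.

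For fBm with $\g\ls1/2$, increments over non-overlapping intervals have non-positive covariances. By (\ref{cov}), the covariances of one such increment with all the others add up to at least minus its variance. So if the intervals have length at most $2h$, the covariance matrix has norm at most $2(2h)^{2\g}$. By (\ref{cov}) and (\ref{k}), the covariance matrix of the short increments of a block is therefore the sum of a matrix of norm at most $C_1h^{2\g}$ and a symmetric matrix $E$ with
\begin{equation}\label{block}
\|E\|_\HS\ls CK(Kh)^{2\g}\om(b_j)\ls Ch^{2\g}K^{1+2\g}K_j^{-2\g-1/2}.
\end{equation}
For $K<8$ we take $E=0$. Let $\Gamma$ be the part of $\Gamma_j$ coming from the block. By the min-max principle, $\|(\Gamma-C_1h^{2\g}\mathrm{Id})_+\|_\HS\ls\|E\|_\HS$. Adding the blocks, we obtain
\begin{equation}\label{split}
\Gamma_j\ls C\ell\tau_j\big(K^{-1}\mathrm{Id}+P\big),\qquad\|P\|_\HS\ls K_j^{-1/2}(K/K_j)^{2\g}.
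\end{equation}

\emph{Step 3: different stages.} Put $a_j=\ell\tau_jK_j^{-1/2}$. Multiply (\ref{split}) with $K=K_j$ by $\Gamma_j$ and take the trace. This gives $\|\Gamma_j\|_\HS^2\ls Ca_j^2+Ca_j\|\Gamma_j\|_\HS$, so $\|\Gamma_j\|_\HS\ls Ca_j$. For $j\ls l$ apply (\ref{split}) to $\Gamma_l$ with $K=K_j^{1/4}K_l^{3/4}$. We get
\[
\tr(\Gamma_j\Gamma_l)\ls C\ell\tau_l\big(K^{-1}\tr\Gamma_j+\|P\|_\HS\|\Gamma_j\|_\HS\big)\ls Ca_ja_l(K_j/K_l)^{\g/2}.
\]
Let $\bar a_r$ be the sum of $a_j$ over the stages with $2^r\ls K_j<2^{r+1}$. Then
\begin{equation}\label{groups}
\sum_r\bar a_r^2\ls C\ell^2\sum_{i\ls j\ls l}\tau_j\tau_l\Big(\frac1{k_l}+\frac{h_l}\ell\Big)
\ls C\ell^2R_i+C\ell\sum_{l\gs i}(l-i+1)h_l^{4\g-1}\ls C\Theta^2.
\end{equation}
Consequently
\begin{equation}\label{traces}
\sum_{j,l}\tr(\Gamma_j\Gamma_l)\ls C\sum_{r,r'}\bar a_r\bar a_{r'}2^{-\g|r-r'|/2}\ls C\Theta^2.
\end{equation}

\emph{Step 4: the second and third chaos.} By (\ref{chen}), each coordinate of $S^2(\pi_J)-S^2(\pi)$ is a combination of at most two sums $\sum y_xz_x$ over the new points of all stages. Here $y_x,z_x$ are short increments at $x$ of different coordinates of $X$, so $\E y_xz_x=0$. Wick's formula bounds the second moment of such a sum by a multiple of the left side of (\ref{traces}). This settles $m=2$.

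For $m=3$ we have a bounded number of sums $\sum Y_xy_xz_x$, again with short increments $y_x,z_x$. Either $Y_x$ is also short, or it is a fixed coordinate of $X_{s,x^-}$ or of $X_{x^+,t}$ and $\E y_xz_x=0$. In both cases $\|Y_x\|\ls C\ell^\g$. Symmetrization does not increase the norm of a tensor. So the projection of the sum on the third Wiener chaos has second moment at most
\[
6\sum_{x,x'}\E Y_xY_{x'}\;\E y_xy_{x'}\;\E z_xz_{x'}\ls C\ell^{2\g}\Theta^2.
\]

\emph{Step 5: the first chaos.} After renaming the short factors, the rest of $\sum Y_xy_xz_x$ consists of at most three sums $\sum c_xz_x$ with $c_x=\E Y_xy_x$. Consider stage $j$, and use the blocks of Step 2 with
\[
K=K_j^{1/2+\theta},\qquad\theta=\g/(1+2\g).
\]
By (\ref{block}), the covariance matrix of each block now has norm at most $Ch_j^{2\g}$. Hence $\|\Gamma_j\|_\op\ls Cg_j$, where $g_j=\ell\tau_j/K=a_jK_j^{-\theta}$. By (\ref{groups}),
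\[
\sum_jg_j\ls\sum_r\bar a_r2^{-\theta r}\ls C\Theta\ls C\ell^{2\g}.
\]

If $Y_x$ is short, then $|c_x|\ls Ch_j^{2\g}$. Otherwise fix a point $x_0$ in each block. For $x\ne x_0$ in that block, $Y_x-Y_{x_0}$ and $y_x$ are increments within one interval of length $Kh_j$. By (\ref{cov}) and the subadditivity of $u^{2\g}$,
\[
|\E(Y_x-Y_{x_0})y_x|\ls Ch_j^{2\g}+C(Kh_j)^{2\g}\om(b_j)\ls Ch_j^{2\g}.
\]
Moreover, the sum of $(\E Y_{x_0}y_x)^2$ over the block is at most $Ch_j^{2\g}\ell^{2\g}$. In all cases, therefore, $\sum c_x^2\ls C(g_j\ell^{2\g}+\ell h_j^{4\g-1})$ at stage $j$. Thus
\[
\Big\|\sum_{x\ \mathrm{of\ stage}\ j}c_xz_x\Big\|\ls\|\Gamma_j\|_\op^{1/2}\Big(\sum c_x^2\Big)^{1/2}\ls C\ell^\g\big(g_j+\ell^{1/2}h_j^{2\g-1/2}\big).
\]
The sum over $j\gs i$ is at most $C\ell^\g\Theta$.
\end{proof}

\subsection{Lower bound}

Here $h_j=4^{-j}$. We shall reuse the same few Gaussian variables at all places and scales, as in Kahane's finite-dimensional quasi-helices \cite{kah}, and arrange for the small areas to add up. The proof of the next lemma follows a volume argument of Gluskin \cite{glu}.

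\begin{lem}\label{vector}
For any finite list of unit vectors $u_1,u_2,\dots$ in $\mathbb C^{2m}$ there is a unit vector $e\in\mathbb C^{2m}$ such that $\langle e,u_i\rangle=0$ for $i\ls m$ and $|\langle e,u_i\rangle|\ls Cm^{-1/2}(i/m)^\g$ for $i>m$.
\end{lem}

\begin{proof}
Take a complex $m$-dimensional subspace orthogonal to all $u_i$ with $i\ls m$. Regard it as $\mathbb R^{2m}$, and let $g$ be a standard Gaussian vector in it. Let $\xi$ be standard normal. By Theorem \ref{known}(b), the real and imaginary parts of all $\langle g,u_i\rangle$, $i>m$, are bounded in absolute value by $(i/m)^\g$ with probability at least
\[
\prod_{i>m}\pr\big(|\xi|\ls(i/m)^\g\big)^2\gs\exp\Big\{2m\int_1^\infty\ln\pr(|\xi|\ls x^\g)\,dx\Big\}=e^{-Cm}.
\]
Bounding the density of $g$ by its maximum gives $\pr(|g|\ls\theta\sqrt m)\ls(2\theta^2)^m$. For a small constant $\theta$, some $g$ therefore satisfies all the bounds and has $|g|>\theta\sqrt m$. Normalize it.
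\end{proof}

\begin{prop}\label{lower}
For every modulus $\om$ there is $X\in\G_0(\g,\om)$ with the following property. Let $\widetilde X$ be an independent copy of $X$, and let $A_J$ be the L\'evy area of the polygon which interpolates $(X,\widetilde X)$ at the multiples of $4^{-J}$. Then for $0\ls I<J$
\[
\E(A_J-A_I)^2\gs c\sum_{I\ls j\ls l<J}\frac{\tau_j\tau_l}{k_l+l+1}.
\]
\end{prop}

\begin{proof}
\emph{Step 1: the coefficients.} Put $m_j=7\lceil k_j\rceil+3(j+1)$, and regard the spaces $\mathbb C^{2m_j}$ as increasing coordinate subspaces of $\ell^2$. Order the cells by level, and from left to right within a level. For $\nu$ of level $j$ and an earlier cell $\nu'$ of level $j-r$, set
\[
x(\nu,\nu')=\frac{\dist(\nu,\nu')}{4^{3r/4}\,b_j}.
\]
For $x\gs1$, the number of earlier cells with $x(\nu,\nu')\ls x$ is at most
\[
\sum_{r=0}^j\big(2xk_j4^{-r/4}+3\big)\ls xm_j.
\]
We choose unit vectors $e_\nu\in\mathbb C^{2m_j}$ one after another. Each time we apply Lemma \ref{vector} to the earlier vectors, listed by increasing $x(\nu,\nu')$. This gives
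\begin{equation}\label{inner}
|\langle e_\nu,e_{\nu'}\rangle|\ls Ck_j^{-1/2}\,x(\nu,\nu')^\g\,\mathbf 1_{\{x(\nu,\nu')>1\}}.
\end{equation}
Let $G_1,G_2,\dots$ be independent complex variables whose real and imaginary parts are independent and standard normal. Define $\xi_\nu+\mathrm i\zeta_\nu=\sum_pe_{\nu,p}G_p$, and let $X$ be the process of Lemma \ref{surgery}.

\emph{Step 2: the incremental variance.} Let $u=t-s$. The covariances between the coefficients of $\nu$ and those of $\nu'$ are bounded by $|\langle e_\nu,e_{\nu'}\rangle|$. Two cells which contribute to (\ref{error}) are at distance at most $u$. By (\ref{inner}), a pair of levels $j$ and $j-r$ contributes only if $u>4^{3r/4}b_j$. By (\ref{k}), its contribution is then at most
\[
C(h_jh_{j-r})^\g k_j^{-1/2}\Big(\frac u{4^{3r/4}b_j}\Big)^{3\g/2}=C\,4^{-r\g/8}\,u^{3\g/2}\,b_j^{\g/2}\om(b_j).
\]
The numbers $b_j^{\g/2}\om(b_j)=h_j^{\g/2}\om(b_j)^{1-\g/(1+4\g)}$ decrease at least by the factor $4^{\g/2}$ at each step. Summing over $r$ and over the $j$ with $b_j<u$ gives at most $Cu^{2\g}\om(u)$. Thus $X\in\G_0(\g,\om)$.

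\emph{Step 3: the area.} Interpolation at the multiples of $4^{-J}$ preserves $\phi_\nu,\psi_\nu$ on the levels $j<J$ and annihilates them on the other levels. Consider the bilinear form $\frac12\int(f\,dg-g\,df)$. By (\ref{bumps}), it equals $-2h_j^{2\g}$ on $(\phi_\nu,\psi_\nu)$. It vanishes on two functions attached to different cells, since one of them is affine on the cell of the other, and the other has integral zero. Hence
\[
\E\big(A_J-A_I\mid G,\widetilde G\big)=-2\eps^2\sum_\nu|\nu|^{2\g}(\xi_\nu\widetilde\zeta_\nu-\zeta_\nu\widetilde\xi_\nu)=-2\eps^2\,\mathrm{Im}\sum_{p,q}H_{pq}\overline{G_p}\,\widetilde G_q.
\]
Here $\nu$ runs over the cells of levels $I\ls j<J$, $|\nu|$ is the length of $\nu$, and $H_{pq}=\sum_\nu|\nu|^{2\g}\,\overline{e_{\nu,p}}\,e_{\nu,q}$. The terms of the last sum are uncorrelated, so $\E(A_J-A_I)^2\gs c\sum_pH_{pp}^2$.

Level $j$ contributes the total mass $\tau_j$ to the non-negative numbers $H_{pp}$, $p\ls2m_j$. Hardy's inequality now gives
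\[
4\sum_pH_{pp}^2\gs\sum_{N\gs1}\frac1{N^2}\Big(\sum_{p\ls N}H_{pp}\Big)^2
\gs\sum_{N\gs1}\frac1{N^2}\Big(\sum_{I\ls j<J,\ 2m_j\ls N}\tau_j\Big)^2\gs\sum_{I\ls j\ls l<J}\frac{\tau_j\tau_l}{2m_l},
\]
which proves the proposition.
\end{proof}

\subsection{The integral test}

For a partition $\pi$ of $[0,1]$, let $\mathbf X^{\pi,m}_{s,t}$ be the $m$th iterated integral of $X^\pi$ over $[s,t]$.

\begin{thm}\label{thmA}
Let $1/4<\g\ls1/2$ and let $\om$ be a modulus.

{\rm(a)} Assume {\rm(A)}, and let $X$ have $d$ independent coordinates in $\G(\g,\om)$. Then there is a geometric rough path $\mathbf X$ over $X$ such that, for every $\alpha\in(1/4,\g)$,
\[
\max_{m=1,2,3}\ \sup_{s<t}\frac{|\mathbf X^{\pi,m}_{s,t}-\mathbf X^m_{s,t}|}{(t-s)^{m\alpha}}\longrightarrow0\qquad\mbox{in probability as }|\pi|\to0.
\]

{\rm(b)} If {\rm(A)} fails, then there is $X\in\G_0(\g,\om)$ such that the polygonal L\'evy areas $A_J$ of two independent copies of $X$ satisfy $|A_J|\to\infty$ in probability.
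\end{thm}

\begin{proof}
(a) We first show that, for partitions $\pi$ of any interval $[s,t]$,
\begin{equation}\label{claim}
\|S^m(\pi)\|\ls C(t-s)^{m\g},\qquad S(\pi)\ \mbox{converges in $L^2$ as }|\pi|\to0.
\end{equation}

Suppose that the coordinates lie in $\G_0(\g,\om)$. Apply Proposition \ref{upper} to the trivial partition $\pi^0=\{s,t\}$. It shows that the partitions $\pi^0_J$ satisfy the bound in (\ref{claim}), for all intervals and all $J$. (If $2^{-J}\gs t-s$, the polygon has at most two segments and the bound is obvious.) Now fix $\pi$. The polygons of $\pi_J$ and $\pi_J^0$ differ only on a bounded number of intervals of length at most $2^{-J}$. The corresponding factors in Chen's identity tend to $1$ as $J\to\infty$. The factors between them coincide, and we have just seen that they are bounded. Hence $\|S(\pi_J)-S(\pi_J^0)\|\to0$. Choose $i$ with $|\pi|\ls2^{-i}<2|\pi|$. Proposition \ref{upper} gives
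\begin{equation}\label{rate}
\limsup_{J\to\infty}\|S^m(\pi)-S^m(\pi_J^0)\|\ls C(t-s)^{(m-2)\g}\,\Theta,\qquad m=2,3.
\end{equation}
By Lemma \ref{test}, $\Theta\to0$ as $|\pi|\to0$. Both parts of (\ref{claim}) follow.

Suppose now that the coordinates lie in $\G(\g,\om)$. The coordinates of $u\mapsto(t/2)^{-\g}X((1+u)t/2)$ lie in $\G_0(\g,\om)$ with the same $\kap$ and $L$. So (\ref{claim}) holds if $s\gs t/2$. If $s<t/2$, group the positive points of $\pi$ by the intervals $(2^{-r-1}t,2^{-r}t]$. The polygon consists of the polygons through these groups and of at most one segment leading to each group. Both pieces with index $r$ have $m$th iterated integrals of norm $O((2^{-r}t)^{m\g})$. Since $\sum_r(2^{-r}t)^\g\ls C(t-s)^\g$, Chen's identity and H\"older's inequality give the bound in (\ref{claim}).

By this bound, adding one point to $\pi$ changes $S(\pi)$ by $O(|\pi|^\g)$ in $L^2$. To prove convergence, we may therefore fix $r_0$ and assume that $\pi$ contains those points $2^{-r}t$, $r\ls r_0$, which lie in $[s,t]$. All the resulting factors converge, except possibly the one over a subinterval of $[0,2^{-r_0}t]$. That factor is $1+O(2^{-r_0\g})$ uniformly in $\pi$. As $r_0$ is arbitrary, (\ref{claim}) is proved.

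Finally, let $\pi$ be a partition of $[0,1]$. The restriction of $X^\pi$ to $[s,t]$ consists of a polygon through points of $\pi$ and at most two further segments. The increments of these segments have norm at most $C\min(t-s,|\pi|)^\g$. So (\ref{claim}) implies that $\|\mathbf X^{\pi,m}_{s,t}\|\ls C(t-s)^{m\g}$ and that $\mathbf X^{\pi,m}_{s,t}$ converges in $L^2$ for fixed $s,t$. By Kolmogorov's criterion for rough paths \cite[Appendix A]{fv}, the variables $\sup_{s<t}|\mathbf X^{\pi,m}_{s,t}|/(t-s)^{m\alpha'}$ are bounded in $L^2$, uniformly in $\pi$, for every $\alpha'<\g$. This equicontinuity makes the convergence uniform in probability. Interpolation with $\alpha'\in(\alpha,\g)$ gives (a).

(b) Take the process of Proposition \ref{lower} with $I=0$, so that $A_0=0$. Put $w_l=\tau_l\sum_{j\ls l}\tau_j$. Since $w_l\gs l+1$, we have $w_l/(k_l+l+1)\gs\frac12\min(w_l/k_l,1)$. By Lemma \ref{test}, $\sum w_l/k_l=\infty$. Hence $\|A_J\|\to\infty$, and Theorem \ref{known}(c) gives $|A_J|\to\infty$ in probability.
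\end{proof}

The counterexamples in Theorems \ref{thmQ} and \ref{thmA} satisfy (C1) and (C2), but their construction does not preserve stationarity of the increments. We do not determine the exact conditions within that subclass.

\section{Applications}

\subsection{Differential equations}

\begin{cor}
Let $1/4<\g\ls1/2$ and $d\gs2$. Condition {\rm(A)} is equivalent to the following statement. For every $X$ with $d$ independent coordinates in $\G(\g,\om)$ and all vector fields $f_1,\dots,f_d\in C_b^\infty$, the solutions of
\[
dY=\sum_{i=1}^df_i(Y)\,dX^{\pi,i},\qquad Y(0)=y_0,
\]
converge uniformly in probability as $|\pi|\to0$.
\end{cor}

\begin{proof}
The solution depends continuously on the driving rough path (\cite{ly}, \cite[Chapter 10]{fv}), so Theorem \ref{thmA}(a) gives sufficiency. If (A) fails, take copies of the process of Theorem \ref{thmA}(b), $y_0=0$, and the system
\[
dY^1=dX^{\pi,1},\qquad dY^2=dX^{\pi,2},\qquad dY^3=\tfrac12\chi(Y^1,Y^2)\big(Y^1dX^{\pi,2}-Y^2dX^{\pi,1}\big).
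\]
Here $\chi$ is smooth, has compact support and equals $1$ on a large disc. With positive probability $(X^1,X^2)$ stays in this disc, and then $Y^3(1)$ is the polygonal L\'evy area.
\end{proof}

\subsection{Power and logarithmic remainders}

Let $1/4<\g\ls1/2$, and suppose that $\s_X^2(s,t)=\kap^2|t-s|^{2\g}+O(|t-s|^{2\g+\beta})$ with $\beta>0$. For $\om(u)=u^\beta$, condition (A) reads
\[
\beta>\frac{(1-2\g)(1+4\g)}{4\g-1}.
\]
In particular, a remainder $O(|t-s|^2)$ guarantees convergence if and only if $\g>3/8$.

The proof also gives the rate. Here $k(h)=h^{-2\beta/(2\beta+4\g+1)}$. So, under (A), inequality (\ref{rate}) bounds the $L^2$ error of the polygonal L\'evy area by
\[
C|\pi|^{\,2\g-1+\beta/(2\beta+4\g+1)}.
\]
Letting $J\to\infty$ in Proposition \ref{lower} shows that this order is attained along the partitions with mesh $4^{-I}$. As $\beta\to\infty$, the exponent tends to the value $2\g-1/2$ known for fBm.

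For $\g=1/2$ and $\om(u)=(\ln(e/u))^{-\beta}$, condition (A) holds if and only if $\beta>3$, whereas (Q) holds for every $\beta>0$. For $\beta>3$ the areas of Proposition \ref{lower} converge, but more slowly than any power of the mesh. Finite $\rho$-variation of the covariance with $\rho<2$ would force a power rate \cite[Chapter 15]{fv}. Thus Theorem \ref{thmA}(a) covers processes to which that criterion does not apply.

\subsection{Estimation of the Orey index}

The estimates of $\s_X^2$ in \cite[Section 2]{kk} place sub-fractional and bifractional Brownian motions in $\G(\g,u^{2-2\g})$. They place the fractional Ornstein--Uhlenbeck process started at zero in $\G_0(\g,u^{1-\g})$. By Theorem \ref{thmQ}(a), the known strong consistency of $\widehat\g_n$ for these processes follows from those estimates alone. For any other centered Gaussian process satisfying (C1) and (C2), it is enough to check (\ref{class}) with a modulus satisfying (Q). By Theorem \ref{thmQ}(b), no weaker condition on the modulus suffices.

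\begin{thebibliography}{99}
\bibitem{bax} G. Baxter, A strong limit theorem for Gaussian processes, \emph{Proc. Amer. Math. Soc.} 7 (1956), 522--527.
\bibitem{bc} J.-C. Breton and J.-F. Coeurjolly, Confidence intervals for the Hurst parameter of a fractional Brownian motion based on finite sample size, \emph{Stat. Inference Stoch. Process.} 15 (2012), 1--26.
\bibitem{cw} A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, \emph{Math. Res. Lett.} 8 (2001), 233--248.
\bibitem{cq} L. Coutin and Z. Qian, Stochastic analysis, rough path analysis and fractional Brownian motions, \emph{Probab. Theory Related Fields} 122 (2002), 108--140.
\bibitem{fggr} P. Friz, B. Gess, A. Gulisashvili and S. Riedel, The Jain--Monrad criterion for rough paths and applications to random Fourier series and non-Markovian H\"ormander theory, \emph{Ann. Probab.} 44 (2016), 684--738.
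\bibitem{fv} P. Friz and N. Victoir, \emph{Multidimensional Stochastic Processes as Rough Paths}, Cambridge University Press, 2010.
\bibitem{gk} P. Gassiat and T. Klose, Gaussian rough paths lifts via complementary Young regularity, \emph{Electron. Commun. Probab.} 29 (2024).
\bibitem{glad} E. G. Gladyshev, A new limit theorem for stochastic processes with Gaussian increments, \emph{Theory Probab. Appl.} 6 (1961), 52--61.
\bibitem{glu} E. D. Gluskin, Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, \emph{Math. USSR Sb.} 64 (1989), 85--96.
\bibitem{hw} D. L. Hanson and F. T. Wright, A bound on tail probabilities for quadratic forms in independent random variables, \emph{Ann. Math. Statist.} 42 (1971), 1079--1083.
\bibitem{il} J. Istas and G. Lang, Quadratic variations and estimation of the local H\"older index of a Gaussian process, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 33 (1997), 407--436.
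\bibitem{kah} J.-P. Kahane, H\'elices et quasi-h\'elices, in \emph{Mathematical Analysis and Applications, Part B}, Academic Press, 1981, 417--433.
\bibitem{kg} R. Klein and E. Gin\'e, On quadratic variation of processes with Gaussian increments, \emph{Ann. Probab.} 3 (1975), 716--721.
\bibitem{kk} K. Kubilius, On estimation of the extended Orey index for Gaussian processes, arXiv:1301.2883.
\bibitem{km} K. Kubilius and D. Melichov, Exact confidence intervals of the extended Orey index for Gaussian processes, arXiv:1505.04292.
\bibitem{lr} G. Lang and F. Roueff, Semi-parametric estimation of the H\"older exponent of a stationary Gaussian process with minimax rates, \emph{Stat. Inference Stoch. Process.} 4 (2001), 283--306.
\bibitem{ly} T. Lyons, Differential equations driven by rough signals, \emph{Rev. Mat. Iberoamericana} 14 (1998), 215--310.
\bibitem{ms} J. Marcinkiewicz and R. Salem, Sur les sommes riemanniennes, \emph{Compositio Math.} 7 (1940), 376--389.
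\bibitem{mr} M. B. Marcus and J. Rosen, $p$-variation of the local times of symmetric stable processes and of Gaussian processes with stationary increments, \emph{Ann. Probab.} 20 (1992), 1685--1713.
\bibitem{nor} R. Norvai\v sa, A complement to Gladyshev's theorem, \emph{Lith. Math. J.} 51 (2011), 26--35.
\bibitem{sid} Z. \v Sid\'ak, Rectangular confidence regions for the means of multivariate normal distributions, \emph{J. Amer. Statist. Assoc.} 62 (1967), 626--633.
\bibitem{vii} L. Viitasaari, Necessary and sufficient conditions for limit theorems for quadratic variations of Gaussian sequences, \emph{Probab. Surv.} 16 (2019), 62--98.
\end{thebibliography}

\end{document}
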